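# Gratitude that depends on the size of the gift can sustain cooperator-defector coexistence in arbitrarily large groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Introduction: Integrated reciprocators pay help forward after being helped, and otherwise reward co-players with a Good image. In others-only public goods games they coexist with defectors when the benefit-to-cost ratio $b/c$ exceeds 2, but their equilibrium frequency tends to zero as the group size $N$ grows (Sasaki et al., 2025). That model counts any gift, however small, as help. We ask whether the decline is caused by group size or by this convention.

Methods: We keep the game, the infinite well-mixed population and the fixed public images of that model. The probability of paying forward is now a nondecreasing function of the amount received. All the rules considered coincide with the original one for $N=2$.

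Results: Let $b/c>2$ and let there be no complexity cost. If the probability is proportional to the amount, the stable frequency of reciprocators is exactly $(b-2c)/(b-c)$ for every $N$, and no other rule preserves this pairwise value for all $b/c>2$. Under this rule the equilibrium payoff and the largest tolerable complexity cost strictly increase with $N$. If instead a gift of at least $\theta b$ is required, with $0<\theta<1$, and rounds are synchronous, then in large groups reciprocators alternate between forwarding and rewarding, and selection holds their frequency near $\theta$. If $b/c>1+(e-1)/(1-e^{-e})\approx2.84$, then for every $\theta$ selection in large groups favors them all the way from rarity to near $\theta$. This constant is sharp.

Discussion: The pairwise strategy does not determine the effect of group size. Extensions that are identical in pairs can make large groups harmful or beneficial.

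# 1 Introduction

Reciprocity is generally expected to weaken in large groups, whether it is direct (Boyd and Richerson, 1988) or based on reputation (Suzuki and Akiyama, 2005). Among strangers it takes two forms: (i) upstream reciprocity, in which a person who was helped helps someone else, and (ii) downstream reciprocity, in which a helper is rewarded by a third party (Nowak and Sigmund, 2005; Nowak and Roch, 2007).

Sasaki et al. (2024) combined the two in one strategy. In pairwise games with $b/c>2$, their integrated reciprocators coexist with defectors at the frequency

$$z_0=\frac{b-2c}{b-c}. \tag{1}$$

Sasaki et al. (2025) extended the strategy to others-only public goods games (PGGs) with $N$ players. They obtained the equilibrium $1-(1-z_0)^{1/(N-1)}$, which is of order $1/N$, and proposed this decline as a testable prediction. They also showed that coexistence tolerates a complexity cost up to $(b-2c)^2/[4(b-c)]$, whatever the group size.

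The extension involves a choice that does not arise in pairs. In a pair one receives either the whole benefit or nothing, whereas in a group help has a size. A colleague may spend a day on one person's manuscript, or divide that day among thirty people. In the group model, both gifts oblige the recipient to give away a full day. How much help should it take to be moved to help others, and does the decline with group size depend on the answer?

Graded responses have precedents in other settings. The closest is Takezawa and Price (2010), who showed that responding linearly to the average contribution widens the basin of cooperation in repeated games with fixed partners; see also the proportional tit-for-tat of Hilbe et al. (2014). Schonmann and Boyd (2016) studied threshold strategies in repeated group games, and Barta et al. (2011) modeled upstream reciprocity through a graded internal state. Recent work adds punishment to the pairwise integrated strategy (Sasaki and Uchida, 2026), treats upstream and downstream reciprocators as separate types with binary gratitude (Dubey and Chakraborty, 2026), or classifies purely reputational norms in multiplayer games (Wei et al., 2026). To our knowledge, the size of the triggering gift has not been studied for integrated reciprocity.

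We keep the images and payoffs of Sasaki et al. (2025) and change only this trigger. We show that (i) for $b/c>2$ and no complexity cost, proportional gratitude preserves the equilibrium (1) at every group size, with payoffs that increase with $N$; (ii) no other rule preserves it for all such $b/c$; (iii) when play is staggered in time and the rule satisfies a single-crossing condition, one number attached to the rule decides whether reciprocators keep a positive share in large groups; and (iv) when play is synchronous, threshold rules sustain reciprocators in large groups through an oscillation, which brings a second critical benefit-to-cost ratio.

Section 2 defines the model, Section 3 states and proves the results, and Section 4 discusses their meaning and limits.

# 2 Materials and methods

## 2.1 Game and images

In an infinite well-mixed population, groups of $N\ge2$ players are drawn at random, independently of the past, and play once. Write $n=N-1$. A donor pays $c>0$ to produce a benefit $b>c$, none of which returns to her.

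Defectors (Y) never donate. A reciprocator (Z) enters each game in one of two modes.

- A *forwarder* divides $b$ equally among all $n$ co-players.
- A *rewarder* divides $b$ equally among her Good co-players, and pays nothing if there are none.

Reciprocators also pay a complexity cost $d\ge0$ per game.

As in the payoff analysis of Sasaki et al. (2025), we assume that players who follow the reciprocators' rule are Good and all others are Bad. Unconditional cooperators then receive what defectors receive and pay $c$ more. They are strictly dominated, so we consider only Y and Z. Let $z>0$ be the frequency of Z, and let

$$q=1-(1-z)^n$$

be the probability of meeting at least one reciprocator.

## 2.2 Gratitude rules

Let $u$ be the fraction of reciprocators who are forwarders. A focal reciprocator meets $J$ forwarders and $L$ rewarders. With $K=J+L$, the vector $(J,L,n-K)$ is multinomial with probabilities $zu$, $z(1-u)$ and $1-z$. Each rewarder has $K$ Good co-players, so the focal player receives $bA$, where

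$$A=\frac Jn+\frac LK=1-J\Big(\frac1K-\frac1n\Big)\quad(K\ge1),\qquad A=0\quad(K=0). \tag{2}$$

Thus $0\le A\le1$, and $A$ is nonincreasing in $J$ at fixed $K$.

A *gratitude rule* is a nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. All reciprocators use the same rule. After receiving $bA$, a reciprocator enters her next game as a forwarder with probability $g(A)$, and as a rewarder otherwise. The main examples are:

- the *all-or-none rule* $g(a)=\mathbf 1\{a>0\}$ of Sasaki et al. (2025);
- the *proportional rule* $g(a)=a$;
- the *threshold rules* $g(a)=\mathbf 1\{a\ge\theta\}$, with $0<\theta<1$.

For $N=2$ we have $A\in\{0,1\}$, so all gratitude rules give the same strategy.

## 2.3 Population dynamics and timing

Put $\Phi(u)=\mathbb E\,g(A)$. We consider two timings.

Under *synchronous play*, everyone plays in every round, and $u_{t+1}=\Phi(u_t)$. We take $u_0=1$. This matches the original model, in which everyone is initially Good, so that first-round gifts go to all co-players.

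Under *staggered play*, a random fraction $\eta\in(0,1/N]$ of the population plays at each step, and the rest keep their modes. Then $u_{t+1}=(1-\eta)u_t+\eta\Phi(u_t)$.

Selection is slow compared with play. If $F_Z$ and $F_Y$ are the long-run average payoffs per game at fixed $z$, the replicator equation is

$$\dot z=z(1-z)\Delta(z),\qquad \Delta=F_Z-F_Y.$$

# 3 Results

## 3.1 Expected payoffs

The function $\Phi$ is a polynomial with $\Phi(0)=q$. Give each reciprocator an independent uniform number in $[0,1]$, and let her forward if it is below $u$. Raising $u$ to $u'$ leaves $K$ fixed, can only raise $J$, and changes $J$ with probability at most $nz(u'-u)$. By Eq. (2),

$$-nz\le\Phi'(u)\le0. \tag{3}$$

Under staggered play the update therefore has slope in $[0,1-\eta]$, and $u_t$ converges to the unique solution of $u=\Phi(u)$. This is the stationarity condition used by Sasaki et al. (2025).

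Under synchronous play, $\Phi\circ\Phi$ is nondecreasing. Hence $u_{2t}$ decreases to its largest fixed point $u^+$, and $u_{2t+1}$ tends to its smallest fixed point $u^-=\Phi(u^+)$.

Let $\bar u$ be the time average of $u_t$. It is the fixed point of $\Phi$ in the first case and $(u^-+u^+)/2$ in the second. In both cases $0<\bar u\le q$.

In one game a defector receives $bzu$ on average. A reciprocator receives $b\,\mathbb EA$, where

$$\mathbb EA=zu+q(1-u), \tag{4}$$

and donates with probability $u+q(1-u)$. These expressions are affine in $u$, so

$$F_Y=bz\bar u,\qquad \Delta=q(1-\bar u)(b-c)-c\bar u-d. \tag{5}$$

The all-or-none rule has $\bar u=q$, and Eq. (5) then gives the payoffs of Sasaki et al. (2025). Since $\Delta$ decreases in $\bar u$, that rule is the least favorable to reciprocators of all gratitude rules, at every $z$ and $N$.

## 3.2 Proportional gratitude

**Theorem 1.** *Let $b>2c$, and let reciprocators use the proportional rule under either timing.*

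*(i) If $d=0$, then for every $N$ the equilibrium $z_0$ of Eq. (1) attracts all of $(0,1)$.*

*(ii) There is a critical cost $d_N^*$ such that for $0<d<d_N^*$ there are exactly two interior equilibria, an unstable one $z_N^-$ and a stable one $z_N^+>z_N^-$. For $d>d_N^*$ there are none. The sequence $d_N^*$ is strictly increasing, with*

$$d_2^*=\frac{(b-2c)^2}{4(b-c)},\qquad \lim_{N\to\infty}d_N^*=\frac b2-c.$$

*(iii) Fix $0\le d<b/2-c$, and let $N$ increase through the values with $d<d_N^*$. The payoff at the stable interior equilibrium strictly increases to $b-2c-2d$. If $d>0$, then $z_N^-$ strictly decreases to $0$ and $z_N^+$ strictly increases to $(b-2c-2d)/(b-c-d)$.*

*Proof.* By Eq. (4), $\Phi$ is affine with slope $z-q\in(-1,0]$. Under both timings,

$$\bar u=U_N(z):=\frac{q}{1-z+q}.$$

This value satisfies $q(1-\bar u)=(1-z)\bar u$, so Eq. (5) becomes

$$\Delta=(b-c)\,U_N(z)\,(z_0-z)-d. \tag{6}$$

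This proves (i).

For $0<z<1$,

$$\frac1{U_N(z)}=1+\sum_{i\ge0}(1-z)^{1+in}.$$

The right side is strictly convex in $z$, strictly decreasing in both $z$ and $N$, and tends to $2-z$ as $N\to\infty$. Define

$$d_N^*=\max_{0\le z\le z_0}(b-c)U_N(z)(z_0-z).$$

The maximum is attained in the interior, so $d_N^*$ strictly increases with $N$. Since $U_2(z)=z$, the value of $d_2^*$ is as stated. The limit is $\sup_{0<z\le z_0}(b-c)(z_0-z)/(2-z)=b/2-c$.

For $d>0$, $\Delta$ has the sign of

$$D_N(z)=(b-c)(z_0-z)-d/U_N(z).$$

This function is strictly concave, and it is negative near $0$ and on $[z_0,1]$. If $d>d_N^*$ it is negative everywhere. If $d<d_N^*$ it has exactly two zeros and is positive between them. This proves (ii).

As $N$ grows, $D_N$ strictly increases to $(b-2c-2d)-(b-c-d)z$. This gives the claims about $z_N^\pm$. The equilibrium payoff is $bzU_N(z)$, which strictly increases in both $z$ and $N$. Its limit is $bz/(2-z)$ at $z=(b-2c-2d)/(b-c-d)$, which equals $b-2c-2d$. The same calculation applies to $d=0$ and $z=z_0$. ■

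Equation (6) has a simple reading. A reward gives reciprocators a net advantage $b-c$ over defectors. The gift is then forwarded until it reaches defectors, which takes $1/(1-z)$ full donations however finely it is divided. Each of these costs $c$ and benefits both types equally. The balance $b-c=c/(1-z)$ does not involve $N$. Table 1 compares the two rules numerically.

**Remark.** Observers may be unable to verify a random choice, but the rule has a deterministic version. Under synchronous play, let each reciprocator keep a balance, initially 1. She forwards, and subtracts 1, exactly when her balance is at least 1. After each game she adds $A$. The balance stays in $[0,2)$, and its mean changes by $zu_t+q(1-u_t)-u_t$ per round. The time average of this change must vanish, so again $\bar u=U_N(z)$ and Theorem 1 holds.

## 3.3 Uniqueness of the proportional rule

The number of amounts that a player can receive grows with $N$, so one might expect many rules to reproduce Eq. (1). In fact there is only one, even at a single group size.

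**Theorem 2.** *Fix $N$, a gratitude rule $g$ and either timing, and let $d=0$. Suppose that $z_0$ is an equilibrium for all $b/c>2$, or merely for infinitely many $b/c\in(2,2+1/n)$. Then $g(a)=a$ for every amount $a$ that can be received in a group of size $N$.*

*Proof.* These ratios give infinitely many distinct values $z=z_0<1/n$. At each of them $\Phi$ is a contraction by Eq. (3), so $\bar u=\Phi(\bar u)$ under both timings. Since $c/(b-c)=1-z$, the equation $\Delta=0$ gives $\bar u=U_N(z)$. By Eq. (4), $\mathbb EA=\bar u$ at this value, and hence $\mathbb E[g(A)-A]=0$.

Put $\xi=zu$, and let $a_{jl}$ be the value of $A$ when $(J,L)=(j,l)$. Then $\mathbb E[g(A)-A]$ is the polynomial

$$Q(\xi,z)=\sum_{j+l\le n}[g(a_{jl})-a_{jl}]\,\frac{n!}{j!\,l!\,(n-j-l)!}\,\xi^j(z-\xi)^l(1-z)^{n-j-l},$$

whose total degree is at most $n$. The rational function $Q(zU_N(z),z)$ has infinitely many zeros, so it vanishes identically. Therefore

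$$W(\xi,z)=(1-z+q)\,\xi-zq$$

divides $Q$ in $\mathbb R(z)[\xi]$.

The polynomials $1-z+q$ and $zq$ have no common complex root. Indeed, the first equals 1 at $z=0$, and a common root with $q=0$ would have $z=1$, where $q=1$. By Gauss's lemma, $W$ divides $Q$ in $\mathbb R[\xi,z]$. But $W$ has total degree $n+1$, so $Q=0$.

The products in the sum form the Bernstein basis on a triangle and are linearly independent. Hence $g(a_{jl})=a_{jl}$ for all $j,l$. ■

## 3.4 Large groups under staggered play

**Lemma 1.** *Along any sequence of triples $(N,z,u)$ with $nz\to\infty$, the difference $A-[1-(1-z)u]$ tends to zero in probability.*

*Proof.* The variable $J/n$ has mean $zu$ and variance at most $1/(4n)$. Given $K\ge1$, the variable $L/K$ has mean $1-u$ and variance at most $1/(4K)$. Finally, $K\to\infty$ in probability. ■

**Theorem 3.** *Let play be staggered, and let $\kappa=(c+d)/b<1$. Suppose that $g$ crosses the level $1-\kappa$ at a single point $a^*$: that is, $g(a)<1-\kappa$ for $a<a^*$ and $g(a)>1-\kappa$ for $a>a^*$. Put*

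$$z^*=\frac{a^*-\kappa}{1-\kappa}.$$

*For every $\varepsilon>0$ and all large $N$, we have $\Delta>0$ on $[\varepsilon,z^*-\varepsilon]$ and $\Delta<0$ on $[\max(z^*,0)+\varepsilon,1]$.*

*Proof.* By Eq. (5), $\Delta$ has the sign of $\hat u-\bar u$, where

$$\hat u=\frac{q(b-c)-d}{q(b-c)+c}.$$

Uniformly for $z\ge\varepsilon$, we have $\hat u\to1-\kappa\in(0,1)$. The function $u-\Phi(u)$ is strictly increasing and vanishes at $\bar u$, so $\Delta$ has the sign of $\hat u-\Phi(\hat u)$.

By Lemma 1, at $u=\hat u$ the amount $A$ concentrates at $a^*+(1-\kappa)(z-z^*)$, uniformly for $z\ge\varepsilon$. Let $\delta=(1-\kappa)\varepsilon/2$. For large $N$, on the first interval $\Phi(\hat u)\le g(a^*-\delta)+o(1)<\hat u$. On the second, $\Phi(\hat u)\ge g(a^*+\delta)-o(1)>\hat u$. ■

For these rules, reciprocators thus keep a positive share in large groups exactly when the critical gift $ba^*$ exceeds their cost $c+d$. The all-or-none rule has $a^*=0$, the proportional rule has $a^*=1-\kappa$, and a threshold rule has $a^*=\theta$.

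## 3.5 Threshold gratitude under synchronous play

Rewards are concentrated on reciprocators, while forwarded gifts are diluted among everyone. A round of rewarding can therefore trigger a round of forwarding whose gifts are too small to trigger another. In that case the stationarity condition gives the wrong payoffs.

**Theorem 4.** *Let play be synchronous, with threshold $\theta\in(0,1)$. Fix $\varepsilon>0$ and let $N\to\infty$.*

*(i) Along any sequence with $z\le\theta-\varepsilon$ and $nz\to\infty$, we have $u^-\to0$, $u^+\to1$ and $\Delta\to b/2-c-d$.*

*(ii) Along any sequence with $z\ge\theta+\varepsilon$, we have $u^\pm\to1$ and $\Delta\to-c-d$.*

*In particular, if $b>2(c+d)$ and $N$ is large, then $\Delta>0$ on $[\varepsilon,\theta-\varepsilon]$ and $\Delta<0$ on $[\theta+\varepsilon,1]$.*

*Proof.* (i) Let $\delta=\min(\varepsilon,1-\theta)/2$. The quantity $1-(1-z)u$ is at least $1-\delta>\theta$ at $u=\delta$. At $u=1-\delta$ it is at most $z+\delta\le\theta-\varepsilon/2$. Lemma 1 gives $\Phi(\delta)\to1$ and $\Phi(1-\delta)\to0$.

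For large $N$, $\Phi$ therefore maps each of $[0,\delta]$ and $[1-\delta,1]$ into the other. It follows that $u^+\ge\Phi(\delta)$ and $u^-\le\Phi(1-\delta)$. So $\bar u\to1/2$, and $q\to1$. Now apply Eq. (5).

(ii) At $u=1$ the amount concentrates at $z\ge\theta+\varepsilon$. Hence $u^\pm\ge\Phi(1)\to1$, and Eq. (5) applies again. ■

The limiting frequency is the threshold itself. It does not depend on $b$, $c$ or $d$, provided that $b>2(c+d)$. For example, take $b=5$, $c=1$, $d=0$ and $\theta=0.15$. As $N\to\infty$, the share of reciprocators vanishes under staggered play, but is held near 15% under synchronous play.

## 3.6 Invasion of rare reciprocators

Theorem 4 does not cover frequencies of order $1/N$, which rare reciprocators must pass through. For $b>2c$ and $d=0$ they increase at first, because Eq. (5) and $\bar u\le q$ give $\Delta\ge q[(1-q)(b-c)-c]$. They may, however, stall before the oscillation sets in. Define

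$$R=1+\frac{e-1}{1-e^{-e}}\approx2.8397.$$

**Theorem 5.** *Let play be synchronous, with threshold $\theta$ and $d=0$.*

*(i) If $b/c>R$, then for every $\theta\in(0,1)$, every $\varepsilon>0$ and all large $N$, we have $\Delta>0$ on the whole of $(0,\theta-\varepsilon]$.*

*(ii) If $2<b/c<R$, then for every sufficiently small $\theta>0$ and all large $N$ (depending on $\theta$), we have $\Delta<0$ on $[e/N,\,e/(N-1)]$. Rare reciprocators then never exceed the frequency $e/N$, although a population near $\theta$ stays there.*

When $nz\to\mu\in(0,\infty)$, the numbers of forwarders and rewarders become Poisson. Let $v=1-u$ be the fraction of rewarders. Take independent Poisson variables $J$ and $L$ with means $\mu(1-v)$ and $\mu v$, and set

$$G(v)=\Pr\{L=0\ \text{ or }\ L<\theta(J+L)\}. \tag{7}$$

This is the limiting fraction of rewarders in the next round. The function $G$ is smooth and nonincreasing, with $G(v)\ge e^{-\mu v}$, and $G(v)<1$ for $v>0$.

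The main step is the following inequality. Its proof starts from the comparison with a geometric sequence used by Esary, Marshall and Proschan (1973) for shock models. Their result does not apply directly, because our coefficients depend on $v$ and involve rounding.

**Lemma 2.** *If $\theta\le1/2$, then $-\ln G(v)/v$ is nondecreasing on $(0,1)$.*

*Proof.* Put $\alpha=\mu(1-v)$, $\beta=\mu v$, $\rho=(1-\theta)/\theta\ge1$ and $m_l=\lfloor\rho l\rfloor$. Let $\pi_r=\Pr(J=r)$ and $T_r=\Pr(J\ge r)$. Then $G=e^{-\beta}f$, where

$$f=\sum_{l\ge0}p_l\frac{\beta^l}{l!},\qquad p_0=1,\qquad p_l=T_{m_l+1}\quad(l\ge1).$$

We must show that $vf'\le f\ln f$, where $f'=df/dv$.

Define $\zeta>0$ by $f=e^{\zeta\beta}$. Then

$$\sum_l(p_l-\zeta^l)\frac{\beta^l}{l!}=0,\qquad f\ln f=\sum_l l\,\zeta^l\frac{\beta^l}{l!}.$$

By the first identity there is a least $i\ge1$ with $p_i\le\zeta^i$. Using both identities and $dT_r/d\alpha=\pi_{r-1}$, we obtain

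$$vf'-f\ln f=\sum_{l\ge0}(l-i)(p_l-\zeta^l)\frac{\beta^l}{l!}-\sum_{l\ge2}l\,\pi_{m_{l-1}}\frac{\beta^l}{l!}.$$

The terms of the first sum with $l\le i$ are nonpositive. For $l>i$ we have $\zeta^l\ge p_i^{l/i}$ and $l-i\le l-1$. It therefore suffices to prove, for each $l>i$,

$$p_l-p_i^{\,l/i}\le\frac{l}{l-1}\,\pi_m,\qquad\text{where } m=m_{l-1}. \tag{8}$$

Note that $m\ge l-1\ge1$ and $m_l\ge m+1$. The hazard $h_r=\pi_r/T_r$ is increasing in $r$, since $1/h_r=\sum_{s\ge0}\alpha^s r!/(r+s)!$. As $T_{r+1}/T_r=1-h_r$, the sequence $T_r$ is log-concave.

*Case 1: $\alpha\le3/2$.* Here

$$\frac{p_l}{\pi_m}\le\frac{T_{m+2}}{\pi_m}\le\sum_{s\ge2}\frac{\alpha^s}{(s+1)!}\le\frac{\alpha^2/6}{1-\alpha/4}<1,$$

which gives (8).

*Case 2: $3/2<\alpha\le m+2$.* We have $T_2^2-T_3=e^{-\alpha}\chi(\alpha)$, where

$$\chi(\alpha)=\alpha^2/2-1-\alpha+(1+\alpha)^2e^{-\alpha}.$$

Now $\chi(3/2)=\tfrac{25}{4}e^{-3/2}-\tfrac{11}{8}>0$ and $\chi'(\alpha)=(\alpha-1)T_2>0$. So $T_2^2\ge T_3$, and the sequence $1,T_2,T_3,\dots$ is log-concave. Consequently $T_{r+1}^{1/r}$ is nonincreasing in $r\ge1$. Since $(m_l+1)/m_i>l/i$,

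$$T_{m_l+2}\le p_i^{(m_l+1)/m_i}\le p_i^{\,l/i}.$$

The left side of (8) is thus at most $\pi_{m_l+1}$. Because $\alpha\le m+2\le m_l+1$,

$$\pi_{m_l+1}\le\pi_{m+2}=\frac{\alpha^2\,\pi_m}{(m+1)(m+2)}\le\frac{m+2}{m+1}\,\pi_m\le\frac l{l-1}\,\pi_m.$$

*Case 3: $\alpha>m+2$.* Let $\lambda_s=-\ln(1-h_s)$. This sequence is increasing, and $-\ln T_r=\sum_{s=0}^{r-1}\lambda_s$. Since $-\ln(1-h)/h$ increases in $h$, for $0\le s\le m$ we have

$$\frac{\lambda_{s+1}}{\lambda_s}\ge\frac{h_{s+1}}{h_s}\ge\frac\alpha{s+1}\ge\frac{s+2}{s+1}.$$

So $\lambda_s/(s+1)$ is nondecreasing for $s\le m+1$. Summing gives $-\ln T_r\le r\lambda_r/2$ for $1\le r\le m+1$.

Let $\sigma=\lfloor\rho\rfloor\ge1$. For $1\le j\le l-1$, put $r=m_j+1$. Then $r\le m+1$, $r\le(\sigma+1)j\le2\sigma j$, and $m_{j+1}+1\ge r+\sigma$. Therefore

$$-\ln p_{j+1}\ge-\ln T_r+\sigma\lambda_r\ge\Big(1+\frac{2\sigma}r\Big)(-\ln T_r)\ge\frac{j+1}{j}\,(-\ln p_j).$$

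Thus $p_j^{1/j}$ is nonincreasing for $1\le j\le l$, and the left side of (8) is nonpositive. ■

*Proof of Theorem 5.* Put $\bar v=1-\bar u$ and $H=q\bar v/(1-\bar v)$. By Eq. (5), $\Delta$ has the sign of $H-c/(b-c)$. Let

$$H_*=\frac{1-e^{-e}}{e-1}=\frac1{R-1}<1.$$

Then $b/c>R$ is equivalent to $c/(b-c)<H_*$.

(i) It suffices to show that $\liminf H\ge H_*$ along every sequence with $N\to\infty$ and $0<z\le\theta-\varepsilon$. Passing to a subsequence, assume that $nz\to\mu\in[0,\infty]$. If $\mu=0$, then $\bar u\le q$ gives $H\ge1-q\to1$. If $\mu=\infty$, then $H\to1$ by Theorem 4(i).

Let $0<\mu<\infty$, and put $G_N(v)=1-\Phi(1-v)$. For fixed $(j,l)$ and large $n$, we have $a_{jl}<\theta$ exactly when $l=0$ or $l<\theta(j+l)$. The Poisson limit of the multinomial distribution then gives $G_N\to G$ pointwise. The convergence is uniform, because the $G_N$ are monotone and $G$ is continuous.

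Along a further subsequence, $1-u^+\to v_1$ and $1-u^-\to v_2$, where

$$0<v_1\le v_2<1,\qquad v_2=G(v_1),\qquad v_1=G(v_2). \tag{9}$$

With $w=(v_1+v_2)/2$, the limit of $H$ is $(1-e^{-\mu})w/(1-w)$.

*Suppose that $\mu\le e$.* By (9), the bound $G(v)\ge e^{-\mu v}$ and convexity, $w\ge e^{-\mu w}$. So $w$ is at least the solution of $v=e^{-\mu v}$. Write that solution as $1/(1+s)$. Then $\mu=(1+s)\ln(1+s)$, with $0<s\le e-1$, and

$$\lim H\ge\frac{\psi(s)}s,\qquad \psi(s)=1-(1+s)^{-(1+s)}.$$

We have $\psi(0)=0$ and

$$\psi''(s)=(1+s)^{-(1+s)}\Big[\frac1{1+s}-\big(1+\ln(1+s)\big)^2\Big]\le0.$$

Hence $\psi(s)/s\ge\psi(e-1)/(e-1)=H_*$.

*Suppose that $\mu>e$.* It is enough to show that $w\ge1/e$. There are three cases.

(a) $\theta>1/2$. When $J+L\ge1$, the events $L\ge\theta(J+L)$ and $J\ge\theta(J+L)$ are disjoint, so $G(v)+G(1-v)\ge1$. If $v_1+v_2<1$, then

$$v_2=G(v_1)\ge G(1-v_2)\ge1-G(v_2)=1-v_1,$$

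a contradiction. Thus $w\ge1/2$.

(b) $\theta\le1/2$ and $v_1<v_2$. Lemma 2 and (9) give $-(\ln v_2)/v_1\le-(\ln v_1)/v_2$. By concavity of the logarithm,

$$0\le v_2\ln v_2-v_1\ln v_1=\int_{v_1}^{v_2}(1+\ln t)\,dt\le(v_2-v_1)(1+\ln w).$$

Thus $w\ge1/e$.

(c) $\theta\le1/2$ and $v_1=v_2=w$. Suppose that $w<1/e$. Since $G(w)=w$, differentiating the function in Lemma 2 gives $-G'(w)\ge-\ln w>1$. So $(G\circ G)'(w)>1$, and there is $v>w$ with $G(G(v))>v$. For large $N$ we also have $G_N(G_N(v))>v$. The largest fixed point $1-u^-$ of $G_N\circ G_N$ then exceeds $v$. This gives $v_2\ge v>w$, a contradiction.

This proves (i).

(ii) On the stated interval, $nz\to e$. For fixed $\theta$, every limit point of $(1-u^+,1-u^-)$ satisfies (9) with $\mu=e$. Let $E(v)=e^{-ev}$. By Eq. (7),

$$0\le G(v)-E(v)\le\Pr(J+L>1/\theta),$$

where $J+L$ is Poisson with mean $e$. So $G\to E$ uniformly as $\theta\to0$.

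The derivative of $E\circ E$ at $v$ is $e^2te^{-et}$, where $t=E(v)$. This is at most 1, with equality only at $t=1/e$. Hence $1/e$ is the only fixed point of $E\circ E$. By compactness, all solutions of (9) tend to $(1/e,1/e)$ as $\theta\to0$, and the corresponding limits of $H$ tend to $H_*$. Since $H_*<c/(b-c)$, we get $\Delta<0$ for small $\theta$ and large $N$. The claim about populations near $\theta$ follows from Theorem 4. ■

# 4 Discussion

The decline of integrated reciprocity with group size depends on how small gifts are treated. The all-or-none rule is the extension of the pairwise strategy least favorable to reciprocators. Under the proportional rule, for $b/c>2$, group size does not affect the equilibrium when there is no complexity cost. When there is a tolerable fixed cost, larger groups hold more reciprocators and have a lower invasion barrier. For $b=5$ and $c=1$, the critical cost rises from $0.5625$ in pairs toward $1.5$. The reason is that a rewarder in a large group is more likely to find someone to reward, while the forwarding induced by each reward stays the same.

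Threshold rules sustain coexistence by a different mechanism. Period-two behavior is familiar in synchronous threshold systems (Goles and Olivos, 1980), as is the sensitivity of evolutionary games to timing (Huberman and Glance, 1993). Here the oscillation determines the evolutionary outcome: it caps forwarding at about half of all rounds until reciprocators approach the frequency $\theta$. The constant $R$ comes from the map $v\mapsto e^{-\mu v}$, whose loss of stability at $\mu=e$ is classical for iterated exponentials (Knoebel, 1981). For small thresholds, invaders must remain favored until they meet about $e$ fellow reciprocators per game.

These results bear on experiments. Pairwise data with a fixed gift cannot distinguish among gratitude rules, and a test of group size alone confounds the mechanism with the rule. Measuring the probability of paying forward at several gift sizes would estimate $g$, after which Eq. (5) predicts the effect of group size.

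The analysis has limits. Images are fixed, public and free of error, as in the original model. All reciprocators share one rule, and we do not study competition between rules. The complexity cost is held constant, and a cost that grows without bound in $N$ would still destroy coexistence. Theorems 3–5 give the direction of selection for sufficiently large $N$. They provide no explicit group size and do not assert a unique equilibrium near the limiting frequency. The boundary case $b/c=R$ is left open.

# References

Barta, Z., McNamara, J. M., Huszár, D. B., and Taborsky, M. (2011). Cooperation among non-relatives evolves by state-dependent generalized reciprocity. *Proc. R. Soc. B* 278, 843–848.

Boyd, R., and Richerson, P. J. (1988). The evolution of reciprocity in sizable groups. *J. Theor. Biol.* 132, 337–356.

Dubey, V. K., and Chakraborty, S. (2026). Upstream reciprocity versus downstream reciprocity: Catalyzing cooperation. arXiv:2606.22582.

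Esary, J. D., Marshall, A. W., and Proschan, F. (1973). Shock models and wear processes. *Ann. Probab.* 1, 627–649.

Goles, E., and Olivos, J. (1980). Periodic behaviour of generalized threshold functions. *Discrete Math.* 30, 187–189.

Hilbe, C., Wu, B., Traulsen, A., and Nowak, M. A. (2014). Cooperation and control in multiplayer social dilemmas. *Proc. Natl. Acad. Sci. USA* 111, 16425–16430.

Huberman, B. A., and Glance, N. S. (1993). Evolutionary games and computer simulations. *Proc. Natl. Acad. Sci. USA* 90, 7716–7718.

Knoebel, R. A. (1981). Exponentials reiterated. *Am. Math. Mon.* 88, 235–252.

Nowak, M. A., and Roch, S. (2007). Upstream reciprocity and the evolution of gratitude. *Proc. R. Soc. B* 274, 605–610.

Nowak, M. A., and Sigmund, K. (2005). Evolution of indirect reciprocity. *Nature* 437, 1291–1298.

Sasaki, T., and Uchida, S. (2026). Integrated strong reciprocity enables productive punishment and protective defection. arXiv:2601.03681.

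Sasaki, T., Uchida, S., Okada, I., and Yamamoto, H. (2024). The evolution of cooperation and diversity under integrated indirect reciprocity. *Games* 15, 15.

Sasaki, T., Uchida, S., Okada, I., Yamamoto, H., and Nakai, Y. (2025). Integrating upstream and downstream reciprocity stabilizes cooperator-defector coexistence in others-only public goods games. arXiv:2509.04743.

Schonmann, R. H., and Boyd, R. (2016). A simple rule for the evolution of contingent cooperation in large groups. *Phil. Trans. R. Soc. B* 371, 20150099.

Suzuki, S., and Akiyama, E. (2005). Reputation and the evolution of cooperation in sizable groups. *Proc. R. Soc. B* 272, 1373–1377.

Takezawa, M., and Price, M. E. (2010). Revisiting "The evolution of reciprocity in sizable groups": Continuous reciprocity in the repeated n-person prisoner's dilemma. *J. Theor. Biol.* 264, 188–196.

Wei, M., Wang, X., Lu, J., Liu, L., Jiang, Y., Zheng, H., Tang, S., and Fu, F. (2026). Indirect reciprocity beyond pairwise interactions. arXiv:2604.25175.

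**Table 1**

| $N$ | All-or-none: frequency | All-or-none: payoff | Proportional: frequency | Proportional: payoff |
| --- | --- | --- | --- | --- |
| 2 | 0.750 | 2.813 | 0.750 | 2.813 |
| 3 | 0.500 | 1.875 | 0.750 | 2.961 |
| 5 | 0.293 | 1.098 | 0.750 | 2.998 |
| 10 | 0.143 | 0.535 | 0.750 | 3.000 |
| $\to\infty$ | 0 | 0 | 0.750 | 3 |

Table 1: Frequency of reciprocators and payoff per game at the stable equilibrium, for $b=5$, $c=1$ and $d=0$, computed from Eqs. (5) and (6).
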